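\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\E}{E}

\begin{document}
\begin{frontmatter}

\title{A Backward Proof of the Convergence of Particle Filters with Unbounded Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a simpler proof of the theorem of Mbalawata and S\"arkk\"a that a particle filter converges in mean square when its importance weights have bounded second moments. We center the test function at the particle estimate and carry it backward in time. In this direction the random normalizing constants are factors rather than divisors, so an upper bound on them is enough. The triangle inequality then bounds the filtering error, for every realization, by a sum of sampling and resampling errors. This replaces both the stability estimate for Bayes' rule and the induction on the error. The same inequality gives the $L^4$ and empirical measure convergence. The constants are explicit, and the likelihood need not be bounded.
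\end{abstract}

\end{frontmatter}

\section{Introduction}
Particle filters estimate a hidden state from noisy data by moving, weighting and resampling $N$ random points (see, e.g., \cite{DFG}). The states $x_t\in\mathbb{R}^n$ and the measurements $y_t\in\mathbb{R}^m$ follow a model
\begin{equation}
x_0\sim f_0(x_0),\qquad x_t\sim f_t(x_t\mid x_{t-1}),\qquad y_t\sim g_t(y_t\mid x_t),
\end{equation}
where the densities are taken with respect to fixed reference measures. The aim is to approximate the conditional law of $x_t$ given $y_{1:t}$.

Convergence as $N\to\infty$ has a large literature (see, e.g., \cite{CD00,CD02,DM04,Chopin}), in which the classical $L^p$ bounds assume bounded weights. Mbalawata and S\"arkk\"a \cite{MS} showed that bounded conditional second moments suffice for mean square convergence, and fourth moments for $L^4$ and almost sure weak convergence. Related results under moment conditions appear in \cite{SM,RJ}.

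The proof in \cite{MS} follows the forward induction of \cite{CD00,CD02}. The shortest form of this induction that we know is given by Rebeschini and van Handel \cite[Section~1.1]{RvH} for the bootstrap filter, and it extends to unbounded weights through the second moment estimate used in \cite[Theorem~2.1]{APSS}. One introduces a distance between random measures, proves that prediction and Bayes' rule are Lipschitz for it, and iterates a recursion for the distance between the particle filter and the exact filter. The central step is the comparison of two quotients, one of which has a random denominator that may be arbitrarily small.

In this paper, we remove that step by reading the algorithm backward, so that we never divide by a random quantity. We start from a test function whose particle average is exactly zero at the final time, and check that its average stays small all the way back to time zero. There it equals a fixed multiple of the filtering error, up to the initial sampling error. The resulting inequality, Lemma~\ref{lem:back}, yields all three theorems of \cite{MS}.

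Several ingredients are borrowed. Backward propagated test functions and telescoping sums are standard in Feynman--Kac theory \cite{DM04,Chopin}, where the centering is at the exact filter. Linearizing a ratio by subtracting a multiple of its denominator is the device behind Fieller's intervals \cite{Fieller}. Backward estimates that bound the normalizing sums only from above are used for conditional particle filters in \cite{LDM,LSV}, to obtain lower bounds on expectations. Our contribution is to center at the particle estimate and combine this with a one-sided bound on the mean weight. We are not aware of an earlier convergence proof of this form.

\section{Particle Filtering}
The measurements are fixed throughout. Let $B(\mathbb{R}^n)$ denote the bounded Borel functions, with the supremum norm $\|\phi\|$. We write $(\pi,\phi)=\int\phi\,\mathrm{d}\pi$, and $\|X\|_p=\E[|X|^p]^{1/p}$ for a random variable $X$. With $\nu$ the reference measure of $f_s$, put
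\[
Q_s\phi(x)=\int\phi(z)\,g_s(y_s\mid z)\,f_s(z\mid x)\,\mathrm{d}\nu(z).
\]
The filtering measures $\pi_s$, written $\pi_{s|s}$ in \cite{MS}, start from the prior $\pi_0$ and satisfy $Z_s(\pi_s,\phi)=(\pi_{s-1},Q_s\phi)$. As usual, $Z_s=(\pi_{s-1},Q_s1)$ is assumed positive and finite, so that the filter exists. In other words,
\begin{equation}\label{eq:bayes}
(\pi_0,Q_1\cdots Q_t\phi)=L_t\,(\pi_t,\phi),\qquad L_t=Z_1\cdots Z_t>0.
\end{equation}

Algorithm~\ref{alg} is the particle filter studied in \cite{MS}. Its importance density $q$ is positive wherever $g_sf_s$ is, and its weight function is
\[
w_s(z,x)=\frac{g_s(y_s\mid z)\,f_s(z\mid x)}{q(z\mid x,y_{1:s})}.
\]
Thus $Q_s\phi(x)$ is the mean of $w_s(z,x)\phi(z)$ when $z\sim q(\cdot\mid x,y_{1:s})$.

\begin{algorithm}[h]
\caption{Standard particle filter}\label{alg}
Draw $x_0^{(1)},\ldots,x_0^{(N)}$ independently from $\pi_0$, and set $\pi_0^N=\frac1N\sum_i\delta_{x_0^{(i)}}$. For $s=1,2,\ldots$:
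\begin{itemize}
\item Given the past $\mathsf{F}_{s-1}$, draw $\tilde x_s^{(i)}\sim q(\cdot\mid x_{s-1}^{(i)},y_{1:s})$ independently for $i=1,\ldots,N$.
\item Set $w_s^{(i)}=w_s(\tilde x_s^{(i)},x_{s-1}^{(i)})$, $\ \hat\pi_s^N=\frac1N\sum_i w_s^{(i)}\delta_{\tilde x_s^{(i)}}$ and $W_s=(\hat\pi_s^N,1)$.
\item Let $\tilde\pi_s^N$ be the probability measure with $\hat\pi_s^N=W_s\,\tilde\pi_s^N$. If $W_s=0$, any convention may be used.
\item Resample from $\tilde\pi_s^N$ to get $x_s^{(1)},\ldots,x_s^{(N)}$, and set $\pi_s^N=\frac1N\sum_i\delta_{x_s^{(i)}}$.
\end{itemize}
\end{algorithm}

\section{Convergence of Mean Square Error}
In this section, we prove the main theorem of \cite{MS}, which is Theorem~3.4 there. Fix $t\ge0$. We keep two of its three assumptions, for $1\le s\le t$. The third, that $g_s$ is bounded, is not needed.

\begin{ass}\label{ass:r2}
There are constants $C_s<\infty$ such that, for all $N$ and all $\phi\in B(\mathbb{R}^n)$,
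\[
\E\big[|(\pi_s^N,\phi)-(\tilde\pi_s^N,\phi)|^2\big]\le C_s\frac{\|\phi\|^2}{N}.
\]
\end{ass}

\begin{ass}\label{ass:w2}
There is a constant $C_w<\infty$ such that $\E[w_s(z,x)^2]\le C_w$ for every $x$, where $z\sim q(\cdot\mid x,y_{1:s})$.
\end{ass}

\begin{thm}\label{thm:2}
Under Assumptions \ref{ass:r2} and \ref{ass:w2}, for all $N\ge1$ and $\phi\in B(\mathbb{R}^n)$,
\[
\E\big[|(\pi_t^N,\phi)-(\pi_t,\phi)|^2\big]\le c_t\frac{\|\phi\|^2}{N},
\qquad
c_t=\frac{C_w^{\,t}}{L_t^2}\Big(2+4t+2\sum_{s=1}^tC_s^{1/2}\Big)^2 .
\]
\end{thm}

We denote the sampling and resampling errors of the individual steps by the random signed measures
\[
S_0=\pi_0^N-\pi_0,\qquad
(S_s,\psi)=(\hat\pi_s^N,\psi)-(\pi_{s-1}^N,Q_s\psi),\qquad
R_s=\pi_s^N-\tilde\pi_s^N .
\]
We center $\phi$ at its particle estimate and carry it backward:
\begin{equation}\label{eq:h}
a=(\pi_t^N,\phi),\qquad h_t=\phi-a,\qquad h_{s-1}=Q_sh_s .
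\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We may take $\|\phi\|=1$. We may also take $C_w=1$, because dividing every $g_s$ by $C_w^{1/2}$ changes neither the probability measures nor $c_t$. Then $Q_s1(x)=\E[w_s(z,x)]\le1$.

For a deterministic $\psi$ and $s\ge1$,
\begin{equation}\label{eq:xi}
(S_s,\psi)=\frac1N\sum_{i=1}^N\xi_i,\qquad
\xi_i=w_s^{(i)}\psi(\tilde x_s^{(i)})-Q_s\psi(x_{s-1}^{(i)}).
\end{equation}
Given $\mathsf{F}_{s-1}$, the $\xi_i$ are independent and centered, with variances at most $\|\psi\|^2$. The same holds for $s=0$, without conditioning, with $\xi_i=\psi(x_0^{(i)})-(\pi_0,\psi)$. Hence
\begin{equation}\label{eq:var}
\|(S_s,\psi)\|_2\le\|\psi\|/\sqrt N .
\end{equation}

The function $h_s$ is random only through the number $a\in[-1,1]$. Indeed, $h_s=u_s-a\,v_s$, where $u_s=Q_{s+1}\cdots Q_t\phi$ and $v_s=Q_{s+1}\cdots Q_t1$ are deterministic and bounded by $1$. So $|(S_s,h_s)|\le|(S_s,u_s)|+|(S_s,v_s)|$, and likewise for $R_s$. By \eqref{eq:var} and Assumption~\ref{ass:r2},
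\[
\|(S_s,h_s)\|_2\le\frac{2}{\sqrt N},\qquad
\|(R_s,h_s)\|_2\le\frac{2C_s^{1/2}}{\sqrt N},\qquad
\|(S_s,1)\|_2\le\frac{1}{\sqrt N}.
\]
The theorem follows by taking $L^2$ norms in Lemma~\ref{lem:back} below.
\end{proof}

\begin{lem}\label{lem:back}
If $\|\phi\|\le1$ and $Q_s1\le1$ for $1\le s\le t$, then every realization of the algorithm satisfies
\begin{equation}\label{eq:back}
L_t\,\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|
\le|(S_0,h_0)|+\sum_{s=1}^t\Big(|(R_s,h_s)|+|(S_s,h_s)|+2\,|(S_s,1)|\Big).
\end{equation}
\end{lem}

\begin{proof}
Since $Q_s1\le1$, we have $\|h_s\|\le2$ and $0\le W_s=(\pi_{s-1}^N,Q_s1)+(S_s,1)\le1+|(S_s,1)|$. By the definition of $S_s$,
\begin{align*}
|(\pi_{s-1}^N,h_{s-1})|
&=\big|W_s\,(\tilde\pi_s^N,h_s)-(S_s,h_s)\big|\\
&\le|(\tilde\pi_s^N,h_s)|+2\,|(S_s,1)|+|(S_s,h_s)|\\
&\le|(\pi_s^N,h_s)|+|(R_s,h_s)|+2\,|(S_s,1)|+|(S_s,h_s)|.
\end{align*}
Sum over $s=1,\ldots,t$. The terms $|(\pi_s^N,h_s)|$ cancel except at the two ends, where \eqref{eq:h} and \eqref{eq:bayes} give
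\[
(\pi_t^N,h_t)=0,\qquad (\pi_0^N,h_0)=L_t\big[(\pi_t,\phi)-a\big]+(S_0,h_0).\qedhere
\]
\end{proof}

\section{The $L^4$ and Empirical Measure Convergence}
Lemma~\ref{lem:back} contains no expectations, so the two remaining theorems of \cite{MS}, Theorems 4.4 and 4.7 there, need no further analysis of the filter.

\subsection{The $L^4$-Convergence}
The assumptions, again for $1\le s\le t$, are the fourth order versions of those above.

\begin{ass}\label{ass:r4}
There are constants $C_s<\infty$ such that $\E[|(R_s,\phi)|^4]\le C_s\|\phi\|^4/N^2$ for all $N$ and all $\phi\in B(\mathbb{R}^n)$.
\end{ass}

\begin{ass}\label{ass:w4}
There is a constant $C_w<\infty$ such that $\E[w_s(z,x)^4]\le C_w$ for every $x$, where $z\sim q(\cdot\mid x,y_{1:s})$.
\end{ass}

\begin{thm}\label{thm:4}
Under Assumptions \ref{ass:r4} and \ref{ass:w4}, for all $N\ge1$ and $\phi\in B(\mathbb{R}^n)$,
\[
\E\big[|(\pi_t^N,\phi)-(\pi_t,\phi)|^4\big]\le c_t\frac{\|\phi\|^4}{N^2},
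\qquad
c_t=\frac{C_w^{\,t}}{L_t^4}\Big(4+8t+2\sum_{s=1}^tC_s^{1/4}\Big)^4 .
\]
\end{thm}

\begin{proof}
Take $\|\phi\|=1$, and divide every $g_s$ by $C_w^{1/4}$ to make $C_w=1$. The first and second moments of the weights are then also at most $1$. For $\|\psi\|\le1$, the $\xi_i$ in \eqref{eq:xi} have conditional variances at most $1$ and conditional fourth moments at most $2^4$, and so do their counterparts for $s=0$. In the expansion of $(\sum_i\xi_i)^4$, only the terms $\xi_i^4$ and $\xi_i^2\xi_j^2$ can have nonzero mean. Therefore
\[
\E\big[|(S_s,\psi)|^4\big]\le\frac{16N+3N(N-1)}{N^4}\le\frac{16}{N^2},
\]
that is, $\|(S_s,\psi)\|_4\le2/\sqrt N$. Write $h_s=u_s-a\,v_s$ as before and take $L^4$ norms in \eqref{eq:back}.
\end{proof}

\subsection{Empirical Measure Convergence}
Let the filters for $N=1,2,\ldots$ be defined on one probability space, with any dependence between them. The passage to almost sure convergence is the standard one \cite{CD00}.

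\begin{thm}\label{thm:as}
Under Assumptions \ref{ass:r4} and \ref{ass:w4}, almost surely $\pi_t^N\to\pi_t$ weakly as $N\to\infty$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:4}, the series $\sum_N|(\pi_t^N,\phi)-(\pi_t,\phi)|^4$ has finite mean, so its terms tend to zero almost surely. Apply this to the indicators of the countably many sets $\prod_{j=1}^n(-\infty,r_j]$ with $r\in\mathbb{Q}^n$. Outside one null set, the distribution functions of $\pi_t^N$ converge to that of $\pi_t$ at every rational point. By monotonicity they converge at every continuity point of the limit, which is weak convergence.
\end{proof}

\begin{rmk}\label{rmk:p}
Any real $p>2$ can replace $4$, with $C_s\|\phi\|^p/N^{p/2}$ as the bound in the resampling assumption. The Marcinkiewicz--Zygmund inequality \cite[Section~10.3]{CT}, followed by Jensen's inequality, gives
\[
\E\Big[\Big|\sum_{i=1}^N\xi_i\Big|^p\Big]\le B_pN^{p/2}\max_i\E[|\xi_i|^p]
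\]
for independent centered $\xi_i$, where $B_p$ depends only on $p$. Applying it conditionally in \eqref{eq:xi} and taking $L^p$ norms in \eqref{eq:back} shows that the $p$th moment of the error is $O(N^{-p/2})$. This is summable, so Theorem~\ref{thm:as} extends as well. The same inequality verifies the resampling assumption for multinomial resampling.
\end{rmk}

\section{Analytical Example}
We check the weight condition for the Cox process of \cite{MS}. Its state is a reflected Brownian motion on $[0,\infty)$, whose transition density $f$ is bounded, continuous and positive. The likelihood is $g(y\mid z)=(cz)^ye^{-cz}/y!$, and the importance density is $q(z)\propto z^{\alpha-1}e^{-\beta z}$ with $\alpha>1$. The weight is unbounded near $z=0$ when $y=0$. For a constant $K$ independent of $x$,
\[
\E[w(z,x)^p]=\int_0^\infty g^pf^pq^{1-p}\,\mathrm{d}z
\le K\int_0^\infty z^{py-(p-1)(\alpha-1)}\,e^{-(pc-(p-1)\beta)z}\,\mathrm{d}z .
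\]
This is finite for every $y$ if $(p-1)(\alpha-1)<1$ and $(p-1)\beta<pc$. Its maximum over $y_1,\ldots,y_t$ then serves as $C_w$.

The simulation in \cite{MS} uses $\alpha=3/2$ and $\beta=c=1/2$, so the moment condition holds for $2\le p<3$. It fails for $p=4$ when $y=0$, contrary to the claim made there, because the integrand $g^4f^4q^{-3}$ is of exact order $z^{-3/2}$ at the origin. With multinomial resampling, the filter still converges in mean square by Theorem~\ref{thm:2}, and its empirical measure converges almost surely by Remark~\ref{rmk:p} with $p=5/2$.

\section{Conclusion and Discussion}
We have obtained the three convergence theorems of \cite{MS} from one telescoping inequality and the second and fourth moments of a sum of independent variables. The proof needs no distance between random measures, no comparison of quotients and no error bound at intermediate times. It also shows why pointwise bounds on the weights are unnecessary: the propagation of errors uses only that the mean weight $W_s$ exceeds $1$ by at most a sampling error.

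The saving is visible in the constants. With $C_w=1$, the forward argument of \cite{MS,RvH} gives, for $e_s=\sup_{\|\phi\|\le1}\|(\pi_s^N-\pi_s,\phi)\|_2$, the recursion
\[
e_s\le\frac{2}{Z_s}\Big(e_{s-1}+\frac1{\sqrt N}\Big)+\sqrt{\frac{C_s}{N}} .
\]
Each comparison of quotients costs a factor $2$, and the resulting bound is at least $2^t/(L_t\sqrt N)$. For bounded $C_s$, Theorem~\ref{thm:2} replaces $2^t$ by a factor linear in $t$. The other classical route, through unnormalized particle measures \cite{DM04}, also avoids the repeated factor. However, it multiplies the local errors by products of the $W_s$, which the unconditional Assumption~\ref{ass:r2} does not directly control, and it ends with a comparison of quotients.

Like those of \cite{MS}, our bounds are not uniform in time, since $1/L_t$ typically grows exponentially after the rescaling. Time-uniform bounds, including the recent pathwise ones of \cite{DMG}, use further conditions on the model.

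\end{document}
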